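# The Exact Complexity of Bounded Synthesis of Resilient Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the complexity of the bounded resilient supervisor synthesis problem of Lin and Su. The problem asks for a non-blocking supervisor with at most $n$ states that meets a range specification and withstands all actuator and sensor-replacement attackers with at most $m$ states. Lin and Su reduce it to a quantified Boolean formula (QBF) of exponential size. We reduce it to a propositional formula for risky attackers and to a QBF for covert attackers, both of size polynomial in the instance, $n$ and $m$. With unary bounds, the two problems are NP-complete and PSPACE-complete, respectively. If the supervisor remains bounded but the covert attacker does not, the problem is EXPSPACE-complete. Attackers with doubly exponentially many states then suffice and are sometimes necessary. We also give matching upper and lower bounds when $n$ or $m$ is written in binary.

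## 1 Introduction

Work on the security of discrete-event systems includes attack detection [2], the synthesis of covert attackers [3] and the synthesis of resilient supervisors [1, 4, 5, 6, 7]. This paper concerns the last topic, in the setup of Lin and Su [1].

In that setup, an attacker may enable or disable some controllable events and replace some sensor readings. Its observations need not be comparable with those of the supervisor, and it may eavesdrop the control commands. A monitor halts the system once the received observation is impossible in the unattacked closed loop. A *risky* attacker succeeds if damage is reachable. A *covert* attacker must, in addition, never be detected before damage occurs.

Theorems 1 and 3 of [1] reduce the existence of a supervisor with at most $n$ states, resilient against all attackers with at most $m$ states, to the truth of a QBF. The number of variables has a factor $2^{|Q|+|\Sigma_c|}$, where $Q$ is the state set of the plant and $\Sigma_c$ is the set of controllable events. The resulting procedure takes doubly exponential time. Our contributions are listed below.

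- For risky attackers, we give a propositional formula of size polynomial in the instance and $n$ (Theorem 1).
- For covert attackers, we give a QBF of size polynomial in the instance, $n$ and $m$ (Theorem 2).
- We give an explicit value of $m$, doubly exponential in $|Q|$, that covers all covert attackers (Theorem 3). Two exponentials are necessary (Theorem 5).
- We prove that the problem is complete for the classes in Table 1 (Theorem 6). The upper bounds allow combined attacks, and the lower bounds need no sensor attacks.

| Row | Attackers | $n$ in unary | $n$ in binary |
|---|---|---|---|
| 1 | risky, any $m$ | NP | NEXPTIME |
| 2 | covert, $m$ in unary, non-eavesdropping | PSPACE | NEXPTIME |
| 3 | covert, $m$ in unary, eavesdropping | PSPACE | $\Sigma_2^{\rm EXP}$ |
| 4 | covert, $m$ in binary | coNEXPTIME | $\Sigma_2^{\rm EXP}$ |
| 5 | covert, $m=\infty$ | EXPSPACE | EXPSPACE |
| 6 | covert, $m=\infty$, nested instances | PSPACE | NEXPTIME |

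*Table 1. Rows 1, 4, 5 and 6 hold both with and without eavesdropping. In a nested instance, the attacker observes every event that the supervisor receives.*

The closest later works prove decidability, with no bound on the supervisor, in other setups. Su [4] treats sensor attackers that share the supervisor's observations. Tai, Lin and Su [5] treat eavesdropping actuator attackers that observe the attackable events; they require control equivalence with a given supervisor, and detect attacks from the structure of the supervisor alone. The works [6, 7] take an attack model as given. Kupferman et al. [8] study temporal synthesis with bounds on both system and environment. We know of no earlier completeness result for the problem of [1].

Several of our tools are known. Section 5.1 combines the invariant encoding of [1, 15] with the verifier construction [9], which was applied to attack detection in [2]. Section 5.2 uses iterated squaring [10]. Section 5.3 builds an attacker around a single damaging string, in the spirit of infimal superlanguages [11] and the risky pairs of [4]. The source of hardness in Section 6.1 is the universal projection of nondeterministic automata, for which Haase and Piórkowski [12] proved EXPSPACE-hardness and a doubly exponential blow-up. We prove the length-preserving variant that we need, and show how a monitor realizes it.

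Section 2 collects preliminaries, Section 3 explains the main idea, and Section 4 states the problem. Upper bounds are in Section 5, lower bounds in Section 6 and conclusions in Section 7.

## 2 Preliminaries

An automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$ is finite and deterministic, with a partial transition function. We omit $Q_m$ if all states are marked. The notation $\delta(q,\sigma)!$ says that the transition is defined, $L_m(G)$ is the marked language, and $\|$ is the synchronous product. For $V\subseteq Q$ and $\Sigma'\subseteq\Sigma$, let $\delta(V,\sigma)$ be the set of $\sigma$-successors of $V$, and let $UR_{\Sigma'}(V)$ be the set of states reachable from $V$ by strings over $\Sigma'$. An automaton is *$n$-bounded* if it has at most $n$ states, and *non-blocking* if a marked state can be reached from each reachable state.

For complexity theory we refer to [14]. Hardness is under polynomial-time many-one reductions. A language $L$ is in $\Sigma_2^{\rm EXP}$ if $\xi\in L\Leftrightarrow\exists U\,\forall U'\,\Psi(\xi,U,U')$, where the lengths of the bit strings $U,U'$ and the time needed to decide $\Psi$ are $2^{{\rm poly}(|\xi|)}$.

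A *tiling system* consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T\times T$ and tiles $t_{in},t_{fin}\in T$. A *tiling* is a rectangular array over $T$ whose horizontal and vertical neighbours satisfy $\mathit{Hor}$ and $\mathit{Ver}$, whose first row begins with $t_{in}$, and whose last row ends with $t_{fin}$. We use two standard facts.

- **(F1)** Universality of a nondeterministic finite automaton (NFA) over two letters is PSPACE-complete [10].
- **(F2)** Given a tiling system and $k\ge1$ in unary, the existence of a tiling of width $2^k$ is EXPSPACE-hard. The existence of one of width $2^k$ and height at most $2^k$ is NEXPTIME-hard. Both come from the usual simulation of Turing machines, with one configuration per row; see [13] and [12, Lemma 3.3].

## 3 Main Idea

The monitor keeps a set of possible plant states, and the encoding of [1] has variables for each such set. However, the set is used only to test whether the observation has *some* explanation in the unattacked system. This gives three quantifier patterns.

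A risky attack succeeds if some run leading to damage has some explanation. The run and the explanation can be guessed together, so no subset construction is needed.

A given attacker is covert if every undamaged run has some explanation. This is a language inclusion, and it costs polynomial space.

A successful covert attacker exists, roughly, if for some observation of the attacker that leads to damage, every compatible undamaged run has some explanation. The additional alternation costs exponential space.

Binary bounds are hard for a different reason. A small specification can force a supervisor to use all its $2^k$ states to store a $k$-bit address. Its remaining control decisions then form an exponentially large read-only table.

## 4 System Setup and Problem Formulation

### 4.1 System Setup

The components are those of [1].

**Plant.** The plant is an automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$.

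**Supervisor.** A control constraint gives the controllable events $\Sigma_c$ and the observable events $\Sigma_o$, with complements $\Sigma_{uc}$ and $\Sigma_{uo}$. A supervisor is an automaton $S=(X,\Sigma,\zeta,x_0)$ in which events of $\Sigma_{uc}$ are defined everywhere and events of $\Sigma_{uo}$ label only self-loops. Its command at $x$ is $\Gamma(x)=\{\sigma\mid\zeta(x,\sigma)!\}$, an element of $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

**Damage Automaton.** This is an automaton $H=(W,\Sigma,\chi,w_0,\{w_m\})$ with $\chi$ total and $w_m$ a sink. We assume $w_0\ne w_m$, since otherwise every attacker succeeds.

**Attacker.** An attack constraint gives the events $\Sigma_{o,A}\subseteq\Sigma$ seen by the attacker, the attackable events $\Sigma_{a,A}\subseteq\Sigma_c$, the replaceable events $\Sigma_{s,A}\subseteq\Sigma_o$, and a reflexive relation $R$ on $\Sigma_{s,A}$. The set of possible replacements of $\sigma$ is $R[\sigma]$. We put $R[\sigma]=\{\sigma\}$ for $\sigma\in\Sigma_o-\Sigma_{s,A}$. Let $\Sigma_{s,A}^\#$ be a disjoint copy of $\Sigma_{s,A}$, and put
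$$\Lambda=\Sigma\cup\Sigma_{s,A}^\#\cup\Gamma,\qquad \Lambda_c=\Sigma_{a,A}\cup\Sigma_{s,A}^\#.$$
Let $\Lambda_o$ be $\Sigma_{o,A}\cup\Sigma_{s,A}^\#$, together with $\Gamma$ in the eavesdropping case. An attacker is an automaton $A=(Y,\Lambda,\beta,y_0)$ in which events outside $\Lambda_c$ are defined everywhere and events outside $\Lambda_o$ label only self-loops.

### 4.2 Model Transformation

We collect all components other than the attacker in one automaton $P(S)=(Z,\Lambda,\pi,z_0)$. Its states are tuples $(q,w,x,V,\varphi)$, where $V\subseteq Q$ is the estimate of the monitor and $\varphi\in\{com,rea\}\cup\Sigma_{s,A}$ is a phase. The initial state is $z_0=(q_0,w_0,x_0,\{q_0\},com)$. Put
$$rec(x,V,\sigma)=\begin{cases}(\zeta(x,\sigma),\delta(V,\sigma))&\text{if }\zeta(x,\sigma)!,\\(x,\varnothing)&\text{otherwise.}\end{cases}$$
States with $V=\varnothing$ have no transitions. For $V\neq\varnothing$, the transitions are as follows.

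1. At $(q,w,x,V,com)$, the command $\Gamma(x)$ leads to $(q,w,x,UR_{\Gamma(x)\cap\Sigma_{uo}}(V),rea)$.
2. At a *reaction state* $(q,w,x,V,rea)$, each $\sigma\in\Gamma(x)\cup\Sigma_{a,A}$ with $\delta(q,\sigma)!$ can occur. With $q'=\delta(q,\sigma)$ and $w'=\chi(w,\sigma)$, it leads to
   - $(q',w',x,V,rea)$ if $\sigma\in\Sigma_{uo}$;
   - $(q',w',rec(x,V,\sigma),com)$ if $\sigma\in\Sigma_o-\Sigma_{s,A}$;
   - $(q',w',x,V,\sigma)$ if $\sigma\in\Sigma_{s,A}$.
3. At $(q,w,x,V,\sigma)$, each $\sigma'^\#$ with $\sigma'\in R[\sigma]$ leads to $(q,w,rec(x,V,\sigma'),com)$.

A state is *damaged* if $w=w_m$, and *exposed* if $V=\varnothing$ and $w\ne w_m$. For $n$-bounded $S$,
$$|Z|\le N:=n\,|Q|\,|W|\,(|\Sigma_{s,A}|+2)\,2^{|Q|}.$$

**Remark 1.** $P(S)\|A$ is the attacked closed-loop system of [1], in the form given after Corollary 1 there, with two changes of notation. We omit the sensor attack and command execution automata, whose states are determined by $x$ and $\varphi$. We also record both halting conditions of [1], namely $x=x_{detect}$ and $V=\varnothing$, as $V=\varnothing$.

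### 4.3 Problem Formulation

An attacker $A$ is a *successful risky attacker* against $S$ if $P(S)\|A$ reaches a damaged state. It is *covert* if $P(S)\|A$ reaches no exposed state, and a *successful covert attacker* if both conditions hold.

An *instance* consists of $G$, $H$, the control and attack constraints, and automata $G_1,G_2$ with $L_m(G_1)\subseteq L_m(G_2)$. It is *nested* if $\Sigma_o-\Sigma_{s,A}\subseteq\Sigma_{o,A}$. A supervisor is *admissible* if $S\|G$ is non-blocking and $L_m(G_1)\subseteq L_m(S\|G)\subseteq L_m(G_2)$.

**Bounded Resilient Supervisor Synthesis.** Given an instance and bounds $n,m\ge1$, decide whether there is an admissible $n$-bounded supervisor against which no $m$-bounded risky (respectively, covert) attacker is successful.

We call such a supervisor a *solution*. The value $m=\infty$ means that the attacker is not bounded.

## 5 Bounded Resilient Supervisor Synthesis

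By adding unreachable states, we may take $|X|=n$ and, for finite $m$, $|Y|=m$. A supervisor is encoded by a list $\mathbf t$ of variables $t_{x,\sigma,x'}$, meaning $\zeta(x,\sigma)=x'$.

Whether $\mathbf t$ encodes an admissible supervisor is decidable in polynomial time, by product constructions and graph search. Hence one can construct in polynomial time a propositional formula $\phi_{adm}(\mathbf t,\mathbf g)$ such that $\exists\mathbf g\,\phi_{adm}$ expresses this property. Constraints 1)–21) of [1] give an explicit encoding of this kind.

### 5.1 Synthesis Against Risky Attackers

Let $e_{x,\sigma}$ abbreviate $\bigvee_{x'}t_{x,\sigma,x'}$. Let $\hat e_{x,\sigma}$ be *true* if $\sigma\in\Sigma_{a,A}$, and $e_{x,\sigma}$ otherwise. We introduce $n|Q|^2|W|$ variables $r_{q,w,x,p}$, where $p\in Q$ stands for one element of the estimate. The following constraints are imposed for all values of the indices for which the displayed values of $\delta$ are defined.

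1) $r_{q_0,w_0,x_0,q_0}$.
2) $r_{q,w,x,p}\wedge\hat e_{x,\sigma}\Rightarrow r_{\delta(q,\sigma),\chi(w,\sigma),x,p}$, for $\sigma\in\Sigma_{uo}$.
3) $r_{q,w,x,p}\wedge e_{x,\sigma}\Rightarrow r_{q,w,x,\delta(p,\sigma)}$, for $\sigma\in\Sigma_{uo}$.
4) $r_{q,w,x,p}\wedge\hat e_{x,\sigma}\wedge t_{x,\sigma',x'}\Rightarrow r_{\delta(q,\sigma),\chi(w,\sigma),x',\delta(p,\sigma')}$, for $\sigma\in\Sigma_o$ and $\sigma'\in R[\sigma]$.
5) $\neg(r_{q,w,x,p}\wedge\hat e_{x,\sigma})$, whenever $\delta(q,\sigma)!$ and $\chi(w,\sigma)=w_m$.

Constraints 2) advance the real run, Constraints 3) advance its explanation, and Constraints 4) advance both. We identify an assignment to the variables $r$ with the set of tuples that it makes true.

**Lemma 1.** *Fix a supervisor $S$. The least set satisfying 1)–4) is*
$$J=\{(q,w,x,p)\mid (q,w,x,V,rea)\text{ is reachable in }P(S)\text{ for some }V\ni p\}.$$

*Proof.* The set $J$ satisfies 1) because of the initial command, and 2) by Rule 2. It satisfies 3) because the estimate in a reachable reaction state is closed under $\Gamma(x)\cap\Sigma_{uo}$. For 4), execute $\sigma$, followed by $\sigma'^\#$ if $\sigma\in\Sigma_{s,A}$. The new estimate contains $\delta(p,\sigma')$, so it is nonempty. The next command can therefore be issued, and it keeps $\delta(p,\sigma')$ in the estimate.

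Let $J'$ satisfy 1)–4). We show by induction along a run that each reaction state $(q,w,x,V,rea)$ on it has $\{(q,w,x)\}\times V\subseteq J'$. For the first one, use 1) and 3). For an unobservable step, use 2).

In the remaining case, an event $\sigma\in\Sigma_o$ is received as $\sigma'\in R[\sigma]$ with $\zeta(x,\sigma')=x'$, and $\Gamma(x')$ is issued. Each element of the new estimate is reached from some $\delta(p,\sigma')$, $p\in V$, by events of $\Gamma(x')\cap\Sigma_{uo}$. Apply 4) and then 3). ∎

Let $\phi_{risky}$ be the conjunction of $\phi_{adm}$ and Constraints 1)–5).

**Theorem 1.** *The propositional formula $\phi_{risky}$ can be constructed in time polynomial in the instance and $n$. For every $m$, including $\infty$, the restrictions of its models to $\mathbf t$ are exactly the encodings of the solutions against risky attackers.*

*Proof.* There are $O(n^2|Q|^2|W||\Sigma|^2)$ constraints, each of polynomial size.

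As observed in [1, Theorem 2], the one-state attacker that enables everything allows all runs of $P(S)$. So an admissible $S$ is a solution iff $P(S)$ reaches no damaged state. The component $w$ changes only under Rule 2, and reachable reaction states have nonempty estimates. Hence no damaged state is reachable iff $J$ satisfies 5). Constraints 5) are inherited by subsets, so by Lemma 1 this holds iff 1)–5) are satisfiable. ∎

### 5.2 Synthesis Against Bounded Covert Attackers

Here we keep the estimate, but store it as a vector of $|Q|$ bits. We must also avoid listing the exponentially large set $\Gamma$.

Only the commands $\Gamma(x)$, $x\in X$, occur in $P(S)$. We therefore describe an attacker by a *table* $\mathbf s$ with a row for each $y\in Y$ and a column for each element of $\Sigma\cup\Sigma_{s,A}^\#\cup X$. An entry is a state or "undefined", and column $x$ gives the transitions on $\Gamma(x)$.

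Let $\phi_{att}(\mathbf t,\mathbf s)$ state that the entries are well formed, that the two conditions on attackers hold, and that columns $x$ and $x'$ agree whenever $\Gamma(x)=\Gamma(x')$. Every $m$-bounded attacker gives such a table. Conversely, every such table extends to an attacker, by self-loops on the other commands.

A state of $P(S)\|A$ is encoded by $\lambda=|Q|+O(\log(nm|Q||W||\Sigma|))$ bits. Rules 1–3 decide in polynomial time, from $\mathbf t,\mathbf s,\mathbf z,\mathbf z'$, whether there is a transition from $\mathbf z$ to $\mathbf z'$. This relation is thus expressed by a polynomial-size formula $Step(\mathbf z,\mathbf z')$, with existentially quantified gate variables. Define
$$Reach_0(\mathbf z,\mathbf z'):=(\mathbf z=\mathbf z')\vee Step(\mathbf z,\mathbf z'),$$
$$Reach_{i+1}(\mathbf z,\mathbf z'):=\exists\mathbf z''\,\forall\mathbf p,\mathbf p'\ \big[(\mathbf p,\mathbf p')\in\{(\mathbf z,\mathbf z''),(\mathbf z'',\mathbf z')\}\Rightarrow Reach_i(\mathbf p,\mathbf p')\big].$$
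Let $\mathbf z_0$ encode the initial state. Let $\phi_{dam}$ and $\phi_{exp}$ state that $Reach_\lambda(\mathbf z_0,\mathbf z)$ holds for some damaged and for some exposed $\mathbf z$, respectively. Finally, put
$$\phi_{covert}:=\exists\mathbf t\,\big[(\exists\mathbf g\,\phi_{adm})\wedge\forall\mathbf s\,\big(\phi_{att}\Rightarrow(\phi_{exp}\vee\neg\phi_{dam})\big)\big].$$

**Theorem 2.** *For finite $m$, the QBF $\phi_{covert}$ can be constructed in time polynomial in the instance, $n$ and $m$. It is true iff there is a solution against covert attackers, and its witnesses $\mathbf t$ encode the solutions.*

*Proof.* By induction, $Reach_i$ expresses reachability in at most $2^i$ steps. There are at most $2^\lambda$ states, so $Reach_\lambda$ expresses reachability. The formula therefore restates the definition of a solution. Since $Reach_{i+1}$ contains only one copy of $Reach_i$, the size is polynomial. ∎

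### 5.3 Synthesis Against All Covert Attackers

Fix $S$. Let $K\subseteq Z$ consist of the states from which no exposed state is reachable by a string over $\Lambda-\Lambda_c$. Then $K$ contains no exposed state and is closed under $\Lambda-\Lambda_c$. An attacker cannot block these events, so it is covert iff it keeps $P(S)$ within $K$.

A *belief* is a nonempty set $B\subseteq Z$. For $\theta\subseteq\Lambda_c$, put $\theta^+=\theta\cup(\Lambda-\Lambda_c)$. Let $cl_\theta(B)$ be the set of states reachable from $B$ by strings over $\theta^+-\Lambda_o$. We call $\theta$ *safe at $B$* if
$$cl_\theta(B)\subseteq K\quad\text{and}\quad\pi(cl_\theta(B),o)\subseteq K\ \text{ for all }o\in\theta^+\cap\Lambda_o.$$
For each safe $\theta$ and each such $o$, the *belief graph* has an edge from $B$ to $\pi(cl_\theta(B),o)$, provided this set is nonempty. A belief $B$ is a *target* if $cl_\theta(B)$ contains a damaged state for some $\theta$ safe at $B$.

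**Lemma 2.** *A successful covert attacker against $S$ exists iff a target is reachable from $\{z_0\}$. In that case there is one with at most $\nu+1$ states, where $\nu$ is the number of reachable beliefs.*

*Proof.* Let $A$ be a successful covert attacker, and let $o_1\cdots o_j$ be the projection on $\Lambda_o$ of a run ending in a damaged state. The state of $A$ depends only on the projection of the run. Let $\theta_i$ be the set of events of $\Lambda_c$ that $A$ enables after $o_1\cdots o_i$.

Put $B_0=\{z_0\}$ and $B_{i+1}=\pi(cl_{\theta_i}(B_i),o_{i+1})$. By induction, $cl_{\theta_i}(B_i)$ is the set of states of $P(S)$ reached under $A$ with projection $o_1\cdots o_i$. Since $A$ keeps $P(S)$ within $K$, each $\theta_i$ is safe at $B_i$. So $B_j$ is a reachable target.

Conversely, take a simple path $B_0,\dots,B_j$ to a target, whose edges are given by pairs $(\theta_i,o_{i+1})$. Let $\theta_j$ witness that $B_j$ is a target. Define an attacker with states $y_0,\dots,y_j,y_\bot$. State $y_i$ enables $\theta_i^+$, and $y_\bot$ enables $\Lambda-\Lambda_c$. Enabled events outside $\Lambda_o$ are self-loops. For $i<j$, the event $o_{i+1}$ leads from $y_i$ to $y_{i+1}$. All other enabled events of $\Lambda_o$ lead to $y_\bot$.

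The states of $P(S)$ reached together with $y_i$ are exactly those of $cl_{\theta_i}(B_i)\subseteq K$. In particular, damage is reachable. By safety, $y_\bot$ is entered only within $K$, and $K$ is not left afterwards. So the attacker is covert. ∎

**Theorem 3.** *If an $n$-bounded supervisor admits a successful covert attacker, then it admits one with at most $2^N$ states. For nested instances, $n\,2^{|Q|+|Q||W|(|\Sigma_{s,A}|+2)}$ states suffice.*

*Proof.* There are at most $2^N-1$ beliefs, which gives the first bound by Lemma 2.

All states of a reachable belief $B$, and of $cl_\theta(B)$, are reached by strings with one common projection on $\Lambda_o$. In a nested instance, this projection determines the string received by the supervisor. The received string determines one pair $(x,V)$ for phase $com$, and the pair is $(x,UR_{\Gamma(x)\cap\Sigma_{uo}}(V))$ in every other phase. Each of these sets is therefore specified by $(x,V)$ and a nonempty set of triples $(q,w,\varphi)$. Counting such descriptions gives the second bound. ∎

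**Proposition 1.** *Each problem in Table 1 belongs to the class shown.*

*Proof.* Row 1 follows from Theorem 1, since the formula has exponential size when $n$ is binary. For unary $n$, rows 2 and 3 follow from Theorem 2.

With binary bounds, supervisors and tables have at most exponential size. Admissibility of a given supervisor and success of a given table can then be checked in exponential time. This gives $\Sigma_2^{\rm EXP}$ in rows 3 and 4.

In row 2, the command columns contain only self-loops, so there are only exponentially many tables. We guess $S$ and try them all, which gives NEXPTIME. In row 4 with unary $n$, there are only exponentially many supervisors. A negative answer is certified by a successful table for each admissible one, which gives coNEXPTIME.

For row 5, enumerate the supervisors. For each admissible one, construct $P(S)$ and $K$, and search the belief graph nondeterministically, using $N$ bits per belief. By Savitch's theorem, deterministic exponential space suffices.

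In row 6, reachable beliefs and their closures have polynomial-size descriptions, by the proof of Theorem 3. For unary $n$, membership in $K$ is a reachability question that can be answered in polynomial space, so the whole procedure runs in polynomial space. For binary $n$, guess $S$ and construct the reachable belief graph in exponential time. ∎

## 6 Lower Bounds

Throughout this section, $\Sigma_{s,A}=\varnothing$ and $H$ marks the strings that contain an event $d$. In Sections 6.1 and 6.2, the plant has a *nominal part* and an *attack part*. The latter is entered from $q_0$ by an attackable event $f\in\Sigma_{uo}$, which admissible supervisors must initially disable. The state $q_0$ is never re-entered. The estimate of the monitor therefore stays in the nominal part, even when the real run does not. The state $stop$ has no outgoing transitions.

### 6.1 Hardness Caused by the Monitor

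Let $\mathcal N$ be an NFA over $\Delta\times\{\circ,\bullet\}$. We may assume that it has one initial state $p_0$ and at least one transition for each state and letter. For words $s,h$ of equal length, let $s\otimes h$ be their letterwise pairing. Put
$$\mathcal U(\mathcal N)=\{s\in\Delta^*\mid \mathcal N\text{ accepts }s\otimes h\text{ for all }h\in\{\circ,\bullet\}^{|s|}\}.$$

We define an instance $I_{\mathcal N}$. Below, $a$ ranges over $\Delta$ and $b$ over $\{\circ,\bullet\}$.

1. The nominal part has $q_0\xrightarrow{g_{p_0}}p_0$. For each transition of $\mathcal N$ from $p$ to $p'$ on $(a,b)$, it has $p\xrightarrow{a}(p,a)\xrightarrow{b}(p,a,b)\xrightarrow{g_{p'}}p'$. For each accepting $p$, it has $p\xrightarrow{\kappa}stop$.
2. The attack part has $q_0\xrightarrow{f}r_0$, $\ r_0\xrightarrow{a}r_1\xrightarrow{b}r_0$, $\ r_0\xrightarrow{f}r_2$, and transitions from $r_2$ to $stop$ on $\kappa$ and on $d$.
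3. The constraints are $\Sigma_c=\Sigma_{a,A}=\{f\}$, $\Sigma_o=\Delta\cup\{\circ,\bullet,\kappa\}$ and $\Sigma_{o,A}=\Delta\cup\{f\}$.
4. All plant states are marked, $G_1$ marks nothing, and $G_2$ marks the strings without $f$.

A supervisor is admissible iff $f\notin\Gamma(x_0)$. Under such a supervisor, nominal runs are never detected, because the estimate contains the true state. A run in the attack part is not detected before $\kappa$, because $\mathcal N$ always has a transition.

After the plant string $f\,a_1b_1\cdots a_jb_j\,f$, the states of $\mathcal N$ in the estimate are those reached on $(a_1,b_1)\cdots(a_j,b_j)$. Thus the event $\kappa$ at $r_2$ leads to an exposed state iff $\mathcal N$ rejects this word.

**Lemma 3.** *The following hold for $I_{\mathcal N}$, with or without eavesdropping.*

*(a) If $s\in\mathcal U(\mathcal N)$, then some attacker with $|s|+3$ states is a successful covert attacker against every admissible supervisor.*

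*(b) If there is a successful $m$-bounded covert attacker against the admissible one-state supervisor, then $\mathcal U(\mathcal N)$ contains a word of length less than $m$.*

*Proof.* (a) The attacker follows the word $fs$ along a chain of $|s|+2$ states and ignores commands. Any deviation from this word, or continuation of it, leads to a sink. It enables $f$ only in the first and last states of the chain. It reaches $r_2$, and hence $d$, and does so only after the letters $s$. Since $s\in\mathcal U(\mathcal N)$, the event $\kappa$ never exposes it.

(b) The supervisor always issues the same command, and each letter is followed by exactly one of $\circ,\bullet$. So the state of the attacker when the plant is at $r_0$ in phase $rea$ depends only on the word $s$ of letters so far. Call it $y(s)$. The state $y(sa)$ is determined by $y(s)$ and $a$.

Since damage is reachable, the first $f$ is enabled and some $y(s)$ enables $f$. A shortest such $s$ has $|s|<m$. The attacker cannot block letters or the events $\circ,\bullet,\kappa$. So for every $h$, it allows the run that spells $s\otimes h$ and continues with $f\kappa$. Covertness gives $s\in\mathcal U(\mathcal N)$. ∎

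We next encode tilings of width $2^k$ over $\Delta=T\cup\{0,1\}$. A *cell* is a $k$-digit address, least significant digit first, followed by a tile. It is *final* if all its digits are 1. The *code* of a tiling lists its cells row by row, with column numbers as addresses. A tiling of height $\ell$ has a code of length $(k+1)2^k\ell$.

**Lemma 4.** *Given a tiling system and $k\ge1$ in unary, one can construct in polynomial time an NFA $\mathcal N$ with $O(k)\cdot|T|^{O(1)}$ states such that $\mathcal U(\mathcal N)$ is the set of codes of tilings of width $2^k$.*

*Proof.* Call $s$ *well formed* if it is a nonempty sequence of cells such that:

- the first cell has address 0 and tile $t_{in}$;
- the last cell is final and has tile $t_{fin}$;
- the tiles of each non-final cell and its successor satisfy $\mathit{Hor}$.

Call the positions of $\bullet$ in $h$ *marks*. The NFA accepts $s\otimes h$ in the following cases.

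(i) There are no marks or at least three, and $s$ is well formed.

(ii) There is exactly one mark, and the following holds. If it is on a digit of a cell that has a successor, then the digit $k+1$ positions later differs from it iff all earlier digits of the marked cell are 1.

(iii) There are exactly two marks, and the following holds. If they are on the tiles of cells $c<c'$ and exactly one of $c,\dots,c'-1$ is final, then the tiles satisfy $\mathit{Ver}$ or the two addresses differ.

The choice $h=\circ\cdots\circ$ forces $s$ to be well formed, so the behaviour of (ii) and (iii) on other words is irrelevant. Condition (ii), for all marks, says that addresses count upwards modulo $2^k$. Given this, condition (iii), for all pairs of marks, says that vertical neighbours satisfy $\mathit{Ver}$. Hence $\mathcal U(\mathcal N)$ is as claimed.

Each case needs one counter with $O(k)$ values, and constantly many flags and stored tiles. In particular, to verify that two addresses differ, the NFA guesses a digit in each marked cell. It checks that the digits differ and that their distance is a multiple of $k+1$. Take the union of the three automata. ∎

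**Theorem 4.** *For each fixed $n\ge1$, with or without eavesdropping, and with only one controllable event, the problem against covert attackers is*

*(a) EXPSPACE-hard for $m=\infty$;*

*(b) coNEXPTIME-hard for $m$ in binary;*

*(c) PSPACE-hard on nested instances, for each fixed $m$, including $\infty$.*

*Proof.* For (a) and (b), take $\mathcal N$ from Lemma 4. By Lemma 3, $I_{\mathcal N}$ has a solution for $m=\infty$ iff there is no tiling of width $2^k$. This gives (a) by (F2).

For (b), put $c=(k+1)2^k\ge4$ and $m=c\,2^k+3$. If there is a tiling of height at most $2^k$, then Lemma 3(a) excludes every admissible supervisor. Otherwise all codes have length at least $c(2^k+1)>m$, and the one-state supervisor is a solution by Lemma 3(b). Apply (F2).

For (c), let $\mathcal N$ be arbitrary with $|\Delta|=1$. Relabel the transition from $r_0$ to $r_2$ by a new event of $\Sigma_{uc}\cap\Sigma_{uo}$, and put $\Sigma_{o,A}=\Sigma$. An attacker reaches damage iff it enables $f$ at $q_0$, and it then allows all runs of the attack part. Such an attacker is covert iff $\mathcal N$ is universal. So a solution exists iff $\mathcal N$ is not universal, and (F1) applies. ∎

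**Theorem 5.** *For each $k\ge1$ there is an instance with $|Q|=O(k)$, $|W|=2$ and one controllable event that has a one-state solution against covert attackers for $m=2^{2^k}$, but no solution of any size for $m=\infty$. This holds with or without eavesdropping.*

*Proof.* We tile a binary counter. A tile is a tuple $(b,c,i,j)\in\{0,1\}^4$ consisting of a bit, an incoming carry, a first-row flag and a first-column flag. We require $i=1\Rightarrow b=0$ and $j=1\Rightarrow c=1$. The right neighbour has $c'=b\wedge c$, $i'=i$ and $j'=0$. The neighbour in the next row has $b'=b\oplus c$, $i'=0$ and $j'=j$. Put $t_{in}=(0,1,1,1)$ and $t_{fin}=(1,1,0,0)$.

At width $2^k$, successive rows hold the numbers $0,1,2,\dots$ modulo $2^{2^k}$, and a row ends in $t_{fin}$ iff all its bits are 1. So tilings exist, and all have height at least $2^{2^k}$. Apply Lemmas 4 and 3. ∎

**Remark 2.** For $n=1$, $|W|=2$ and $\Sigma_{s,A}=\varnothing$, Theorems 3 and 5 show that the worst-case size of a smallest successful covert attacker is $2^{2^{\Theta(|Q|)}}$.

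### 6.2 Hardness Caused by the State Bounds

A *program* $\Pi$ has a register $a\in\{0,1\}^k$, $k\ge1$, which is initially zero. It has finitely many locations, including an initial, an accepting and a rejecting one. Each non-halting location either flips a bit $a_i$ and moves on, or branches on one of the bits $a_i$, $u(a)$ and $v(a)$. Here $u,v:\{0,1\}^k\to\{0,1\}$ are oracles. We write $\Pi^{u,v}$ for the resulting deterministic computation.

**Lemma 5.** *Let $L\in\Sigma_2^{\rm EXP}$. From $\xi$ one can construct in polynomial time a program $\Pi$, with $k$ polynomial in $|\xi|$, such that*
$$\xi\in L\iff\exists u\,\forall v:\ \Pi^{u,v}\text{ does not accept.}\tag{$*$}$$
*If $L\in{\rm NEXPTIME}$, then $\Pi$ can be chosen without branches on $v$.*

*Proof.* Let $M$ be a one-tape nondeterministic machine that, given $\xi$ and $U$ on two tracks, guesses $U'$ and accepts iff $\Psi(\xi,U,U')$ fails. An accepting computation of $M$ is described by a square tableau of side $2^{{\rm poly}(|\xi|)}$. Its correctness consists of the usual conditions on the first row, the last row and all $2\times3$ windows.

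Split the register into fields $(i,j,l)$. Regard $v(i,j,l)$ as bit $l$ of cell $(i,j)$, and $u(0,j,0)$ as bit $j$ of $U$. The program sweeps over all $(i,j)$, reads each window into its location, and accepts iff all conditions hold. Incrementing or decrementing a field, setting it to a constant, and comparing it with a constant each take $O(k)$ locations. So $\Pi$ has polynomial size. Some $v$ makes it accept iff $M$ accepts $(\xi,U)$, which gives $(*)$.

For $L\in{\rm NEXPTIME}$, store in $u$ the tableau of a machine for $L$, and accept iff some condition fails. ∎

We turn $\Pi$ into an instance with $n=2^k$. Its events are listed below, with $j\in\{0,1\}$.

| Events | Control | In $\Sigma_o$ |
|---|---|---|
| flips $\alpha_1,\dots,\alpha_k$, and $\tau,\kappa$ | uncontrollable | yes |
| $b_{i,j}$ for $0\le i\le k$ | controllable, not attackable | no |
| $f$, and $c_{i,j}$ for $0\le i\le k$ | controllable and attackable | no |
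| $g_0,\dots,g_k$, and $e,\rho,d$ | uncontrollable | no |

**Nominal part.** For $1\le i\le k$, there is a transition $q_0\xrightarrow{g_i}(i,0)$. At $(i,j)$, the flip $\alpha_i$ leads to $(i,1-j)$ and $b_{i,1-j}$ leads to a state $err$. The other flips, $\tau$ and $b_{i,j}$ are self-loops there.

There are also transitions $q_0\xrightarrow{g_0}idle\xrightarrow{e}ask\xrightarrow{b_{0,j}}stop$, and all flips and $\tau$ are self-loops at $idle$. Every state of the plant except $ask$ is marked. Let $G_1$ be the restriction of the plant to $q_0$ and the states $(i,j)$. Let $G_2$ be the nominal part without $err$.

For a string of flips and $\tau$'s, let $a_i$ be the parity of the number of occurrences of $\alpha_i$. A supervisor is admissible iff it initially disables $f$ and, after every such string,

- enables $b_{i,a_i}$ for all $i\ge1$, as required by $G_1$;
- disables $b_{i,1-a_i}$ for all $i\ge1$, as required by $G_2$;
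- enables $b_{0,0}$ or $b_{0,1}$, as required by non-blockingness.

Different values of $a$ thus need different states. An admissible $2^k$-bounded supervisor therefore has exactly one state $x_a$ for each $a$, and the commands $\Gamma(x_a)$ are distinct.

For each $u$, let $S_u$ be the supervisor that tracks $a$ and whose enabled controllable events at $x_a$ are exactly $b_{0,u(a)}$ and the $b_{i,a_i}$. It is admissible.

Under an admissible supervisor, the estimate contains $idle$ until $\kappa$ occurs, and $\kappa$ has no nominal transition. Since $d$ will lead to $stop$, an attacker is covert iff it prevents $\kappa$.

**Attack part.** The locations of $\Pi$ are plant states, and $f$ leads from $q_0$ to the initial one. A flip of $a_i$ is a transition on $\alpha_i$. A branch on $a_i$ is a pair of transitions on $b_{i,0},b_{i,1}$, and a branch on $u$ is a pair on $b_{0,0},b_{0,1}$. The accepting location has a $d$-transition to $stop$. Branches on $v$ are specified in the next proof.

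**Proposition 2.** *For $n$ in binary, the problem is*

*(a) NEXPTIME-hard on nested instances, for each fixed $m$ including $\infty$, for risky and for covert attackers, with or without eavesdropping;*

*(b) $\Sigma_2^{\rm EXP}$-hard for eavesdropping covert attackers with $m=2$;*

*(c) $\Sigma_2^{\rm EXP}$-hard for non-eavesdropping covert attackers with $m$ in binary.*

*Proof.* In each case we prove two claims about attackers of the stated kind.

- **(C1)** Let $S$ be admissible and $2^k$-bounded, and let $u$ satisfy $b_{0,u(a)}\in\Gamma(x_a)$ for all $a$. If some $\Pi^{u,v}$ accepts, then some attacker succeeds against $S$.
- **(C2)** If some attacker succeeds against $S_u$, then some $\Pi^{u,v}$ accepts.

Every such $S$ has a $u$ as in (C1). So the claims show that a solution exists iff the right side of $(*)$ holds, and Lemma 5 then applies.

(a) Take a program without branches on $v$, and put $\Sigma_{o,A}=\Sigma$. The event $\kappa$ never occurs, so all attackers are covert. The one-state attacker that enables everything proves (C1). Under $S_u$, every run in the attack part follows the computation of $\Pi$, which proves (C2).

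(b) Put $\Sigma_{o,A}=\{\rho\}$, and add a trap
$$tr_0\xrightarrow{c_{0,0}}tr_1\xrightarrow{c_{0,1}}tr_2\xrightarrow{\kappa}stop.$$
A branch on $v$ at location $l$, with successors $l_0,l_1$, becomes
$$l\xrightarrow{\rho}l'\xrightarrow{\tau}l''\xrightarrow{c_{0,j}}l_j,\qquad l'\xrightarrow{e}tr_1,\qquad l''\xrightarrow{e}tr_0.$$
The attacker does not change state between $e$ and $\kappa$. So it is covert iff, in phase $rea$, it never enables $c_{0,1}$ at a state $l'$ and never enables both $c_{0,0}$ and $c_{0,1}$ at a state $l''$.

For (C1), take states $y_0,y_1$, where the attackable events enabled at $y_j$ are $f$ and $c_{0,j}$. The event $\rho$ leads to $y_0$, the command $\Gamma(x_a)$ leads to $y_{v(a)}$, and all other transitions are self-loops. This is well defined because the commands are distinct. The attacker is covert and allows the run that follows $\Pi^{u,v}$.

For (C2), consider a run to damage under a covert attacker with at most two states. If it contains no $c_{0,1}$, take $v\equiv0$. Otherwise one state of the attacker enables $c_{0,1}$. By covertness, the attacker is in its other state $y^*$ at every visit to a state $l'$. At the following $l''$, it is therefore in $\beta(y^*,\Gamma(x_a))$, which depends only on $a$. Put $v(a)=1$ iff this state enables $c_{0,1}$. Since the two answers are never enabled together at $l''$, the run follows $\Pi^{u,v}$.

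(c) Put $m=2^k$ and $\Sigma_{o,A}=\{\alpha_1,\dots,\alpha_k\}$. A branch on $v$ is now a pair of transitions on $c_{0,0},c_{0,1}$.

Before $\Pi$, insert an oracle-free program that counts the register through all its values and back to zero. For each value, it passes through a chain of $k$ steps, where step $i$ consists of two parallel transitions on $c_{i,0}$ and $c_{i,1}$. Every location, including those of the chain, has an $e$-transition to $tr_0$. Keep the trap of (b), and add
$$tr_0\xrightarrow{c_{i,j}}tr_{i,j}\xrightarrow{b_{i,1-j}}tr_2\qquad(1\le i\le k,\ j\in\{0,1\}).$$
An attacker is covert iff, at each visit to a location with register value $a$, it enables no $c_{i,1-a_i}$ with $i\ge1$, and at most one of $c_{0,0},c_{0,1}$.

For (C1), let the attacker track $a$ and enable, among the attackable events, exactly $f$, $c_{0,v(a)}$ and the $c_{i,a_i}$. It has $2^k$ states, is covert, and allows the run that follows the counter and then $\Pi^{u,v}$.

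For (C2), consider a run to damage under a $2^k$-bounded covert attacker. Let $y_a$ be the state in which the attacker passes through the chain with value $a$. By covertness, $y_a$ enables no $c_{i,1-a_i}$, so it enables every $c_{i,a_i}$. The states $y_a$ are thus distinct, and they exhaust the state set.

At a later visit to a location with value $a$, the attacker is in some $y_{a'}$, and covertness forces $a'=a$. Put $v(a)=1$ iff $y_a$ enables $c_{0,1}$. As in (b), the run follows $\Pi^{u,v}$. ∎

**Theorem 6.** *Each problem in Table 1 is complete for the class shown.*

*Proof.* Membership is Proposition 1. Theorem 4 gives hardness for all entries PSPACE, coNEXPTIME and EXPSPACE. Proposition 2 gives it for all entries NEXPTIME and $\Sigma_2^{\rm EXP}$.

For the entry NP, take a CNF formula. Let its literals be the controllable events, and put $\Sigma_o=\Sigma_{a,A}=\varnothing$. For each clause, a fresh uncontrollable event leads from $q_0$ to an unmarked state, from which the literals of the clause lead to $stop$. For each variable $\eta$, a fresh uncontrollable event followed by $\eta$ and $\neg\eta$ leads from $q_0$ to $err$. All states other than the clause states are marked.

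Let $G_1$ mark nothing and let $G_2$ be the plant without $err$. The event $d$ never occurs, so every admissible supervisor is resilient. A supervisor is admissible iff $\Gamma(x_0)$ meets every clause and contains no complementary literals. Hence, for every $n$, a solution exists iff the formula is satisfiable. ∎

**Remark 3.** Theorem 6 limits any further improvement of the reductions. Unless NP = PSPACE, the QBF of Theorem 2 cannot be replaced by a propositional formula constructed in polynomial time. Since PSPACE $\ne$ EXPSPACE, the problem against all covert attackers has no polynomial-time reduction to QBF, even for $n=1$.

## 7 Conclusions

We have replaced the exponential-size formulas of [1] by formulas of size polynomial in the instance and the state bounds, and have determined the complexity of the bounded synthesis problem for unary and binary bounds. For bounded supervisors and unbounded covert attackers, the problem is EXPSPACE-complete. It drops to PSPACE when $n$ is unary and the attacker observes everything that the supervisor receives.

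The results concern damage reachability and the monitor of [1], and the lower bounds of Section 6.1 depend on that monitor. We have not treated synthesis without a bound on the supervisor, and the encodings remain to be evaluated experimentally.
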